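\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cD}{\mathcal{D}}
\DeclareMathOperator{\dev}{dev}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\begin{center}
{\bf\LARGE The sharp dual Loomis--Whitney inequality for\\[4pt] maximal hyperplane slices in high dimensions}

\vspace*{.2in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Hao and Jog bounded the volume of a convex body in $\real^n$ from below by its largest slices parallel to given subspaces, with a constant $e^n$ times a Brascamp--Lieb constant. In the first part of this paper, we replace $e^n$ by a constant that is optimal up to a factor $\sqrt{2\pi/e}<1.53$, for every $n$ and for slices of any dimensions between $1$ and $n-1$. In the second part, we find the exact optimal constant for hyperplane slices when $n$ is sufficiently large. It is attained only by simplices, and the resulting inequality has a linear stability estimate with a constant independent of $n$.
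\end{abstract}

\section{Introduction}

How small can a solid be if several of its cross-sections are large? Questions of this kind belong to geometric tomography \cite{Gar}. The Loomis--Whitney inequality bounds the volume of a set from above in terms of its shadows, and lower bounds in terms of slices are known as \emph{dual} Loomis--Whitney inequalities. The basic example is due to Meyer \cite{Mey}: every convex body $K\subseteq\real^n$ satisfies
\begin{equation}\label{eq:meyer}
\prod_{i=1}^n V_{n-1}(K\cap e_i^\perp)\le \frac{n^n}{n!}\,V_n(K)^{n-1}.
\end{equation}
Li and Huang \cite{LiHua} extended \eqref{eq:meyer}, with the same constant, to central slices whose normals decompose the identity. Liakopoulos \cite{Lia} treated slices of all dimensions using Barthe's inequality \cite{Bar}, and B\"or\"oczky et al.\ \cite{BFK} found the equality cases. Alonso-Guti\'errez et al.\ \cite{ABBC} proved affine invariant versions. In these inequalities the slices pass through a common point.

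The \emph{largest} slices in different directions need not have a common point. Let $E_1,\dots,E_m$ be subspaces of dimensions $r_j$, with weights $c_j>0$, and put
\[
S_{\max}(j)=\sup_{t\in E_j}V_{n-r_j}\big(K\cap(E_j^\perp+t)\big),\qquad C=\sum_{j=1}^m c_j .
\]
Hao and Jog \cite[Theorem 3]{HaoJog} used entropy to prove that
\begin{equation}\label{eq:HJ}
\prod_{j=1}^m S_{\max}(j)^{c_j}\le e^{n}\,e^{M_g}\,V_n(K)^{C-1},
\end{equation}
where $M_g$ is the Brascamp--Lieb constant of the data $\{E_j,c_j\}$. When all the slices are chords, finding the best constant amounts to Makai's reverse isodiametric problem, studied by Gonz\'alez Merino and Schymura \cite{GMS}. Zhang \cite[Appendix A]{Zha} recently deduced the sharp answer for chords from the bound on isotropic constants in the preprint \cite{OAI}. We do not use these results. For hyperplanes, which is the setting of Meyer's inequality, we know of no earlier determination of the best constant.

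The aim of this paper is to find what should replace $e^n$ in \eqref{eq:HJ}. We prove two results.
\begin{itemize}
\item \emph{Slices of any dimension:} Theorem \ref{thm:general} lowers $e^n$ to an explicit constant that depends only on the dimensions of the slices and their weights. In codimension $r$, the gain is a factor of at least $e^{(r+1)/2}$. No constant depending only on the total weight of each dimension can be smaller by a factor $\sqrt{2\pi/e}$. The inequality comes from inserting a sharper known entropy bound into the argument of \cite{HaoJog}.

\item \emph{Hyperplane slices:} Our main result, Theorem \ref{thm:main}, shows that for all sufficiently large $n$ the optimal constant is exactly
\begin{equation}\label{eq:gamma}
\gamma_n=\frac{n^{3n/2}}{n!\,(n+1)^{(n-1)/2}}\sim\frac{e^n}{\sqrt{2\pi e}} .
\end{equation}
This exceeds Meyer's constant by a factor asymptotic to $\sqrt{n/e}$. Only simplices attain it, and bodies that nearly attain it are close to simplices. In these dimensions, every convex body has a linear image of the same volume in which no hyperplane slice is larger than a facet of the regular simplex of that volume. We have not computed the threshold on $n$.
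\end{itemize}

Section \ref{sec:general} treats slices of any dimension, Section \ref{sec:main} treats hyperplanes, and Section \ref{sec:end} lists open problems. Three lemmas are proved in the appendices.

\paragraph{Notation:} A convex body is a compact convex set with nonempty interior, and $V_r$ is $r$-dimensional volume. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Hilbert--Schmidt norm, and $x_\pm=\max(\pm x,0)$. A random variable $U$ has density $p_U$ and differential entropy $h(U)$. Relative entropy and mutual information are $D(\cdot\|\cdot)$ and $I(\cdot\,;\cdot)$, and $\dev(U)=\E|U-\E U|$. The letter $G$ denotes a standard Gaussian vector independent of everything else, and $G_1$ is its first coordinate. The notation $x\lesssim y$ means that $x$ is at most an absolute constant times $y$.

\section{Volume bounds for slices of any dimension}\label{sec:general}

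\subsection{Background on the Brascamp--Lieb inequality}

The following facts may be found in Carlen and Cordero-Erausquin \cite{CarCor}.

\begin{theorem}[Brascamp--Lieb inequality]\label{thm:BL}
Let $M_g$ be the supremum of $h(U)-\sum_j c_jh(P_{E_j}U)$ over nondegenerate Gaussian vectors $U$ in $\real^n$. Then $h(U)\le\sum_j c_jh(P_{E_j}U)+M_g$ for every $U$ with finite variance and finite entropy.
\end{theorem}

We always assume $M_g<\infty$, which forces $\sum_j c_jr_j=n$. Under \emph{John's condition} $\sum_j c_jP_{E_j}=\Id$, we have $M_g=0$. Suppose that unit vectors $u_j$ satisfy $\sum_j c_ju_ju_j^T=\Id$. Then the deficit
\[
\cD(U)=\sum_j c_jh(u_j\cdot U)-h(U)
\]
is nonnegative and invariant under dilations. For log-concave $U$, the function $t\mapsto\cD(U+\sqrt t\,G)$ is nonincreasing on $[0,\infty)$, by superadditivity of Fisher information. The functional form of the inequality states that, for integrable $f_j\ge0$,
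\begin{equation}\label{eq:BLf}
\int_{\real^n}\prod_j f_j(u_j\cdot x)^{c_j}\,dx\le\prod_j\Big(\int_\real f_j\Big)^{c_j}.
\end{equation}
John's condition and the Cauchy--Schwarz inequality also give, for real $x_j$,
\begin{equation}\label{eq:frame}
\Big|\sum_j c_jx_ju_j\Big|^2\le\sum_j c_jx_j^2 .
\end{equation}

\subsection{A bound that is optimal up to a constant factor}

\begin{theorem}\label{thm:general}
Suppose $1\le r_j\le n-1$ for all $j$, and put
\[
k_j=n-r_j,\qquad \Lambda=\sum_{j=1}^m c_j\sum_{i=1}^{r_j}\frac{k_j}{k_j+i}.
\]
Then $\Lambda\le n-\frac1{2n}\sum_j c_jr_j(r_j+1)$, and every convex body $K\subseteq\real^n$ satisfies
\begin{equation}\label{eq:general}
\prod_{j=1}^m S_{\max}(j)^{c_j}\le e^{\Lambda+M_g}\,V_n(K)^{C-1}.
\end{equation}
Moreover, there are data with the same total weight on the subspaces of each dimension for which, when $K$ is a regular simplex, the left side exceeds $\sqrt{e/2\pi}$ times the right side.
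\end{theorem}

\begin{proof}
The bound on $\Lambda$ follows from $k_j/(k_j+i)\le1-i/n$. Let $f$ be a density on $\real^r$ such that $f^{1/k}$ is concave on its support. By a theorem of Borell, in the form given by Fradelizi et al.\ \cite[Theorem 3.1]{FLM}, the function
\[
p\mapsto\log\Big(\prod_{i=1}^r(p+i/k)\int f^p\Big)
\]
is concave for $p>0$. Its slope at $p=1$ is therefore at least its slope at infinity. This gives the known bound
\[
h(f)\le-\log\sup f+\sum_{i=1}^r\frac k{k+i}.
\]
Let $X$ be uniform on $K$. By Brunn's theorem, this bound applies to $P_{E_j}X$ with $k=k_j$ and $\sup f=S_{\max}(j)/V_n(K)$. Substituting in Theorem \ref{thm:BL} gives \eqref{eq:general}.

Now let $K$ be a regular simplex with edges of length $\sqrt2$. Its $k$-faces have volume $\omega_k=\sqrt{k+1}/k!$. Spread the weight of dimension $r$ equally over the orthogonal complements of the $(n-r)$-faces. The symmetry group of $K$ acts irreducibly, so John's condition holds. Put $g(k)=\frac1k\log\omega_k+\sum_{i\le k}\frac1i$. Since $C-1=\sum_j c_jk_j/n$, the logarithm of the ratio of the right side of \eqref{eq:general} to the left side is at most $\sum_j c_jk_j(g(n)-g(k_j))$.

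For $i\ge2$ we have $\gamma_i=\omega_{i-1}^i/\omega_i^{i-1}$, and Stirling's bound gives
\begin{equation}\label{eq:stirling}
\log\gamma_i\ge i-\tfrac12\log2\pi-\tfrac{i-1}2\log\big(1+\tfrac1i\big)-\tfrac1{12i}>i-\tfrac12\log(2\pi e).
\end{equation}
Hence $i(i-1)(g(i)-g(i-1))=i-1-\log\gamma_i<\frac12\log\frac{2\pi}e$. Telescoping yields
\[
\sum_j c_jk_j\big(g(n)-g(k_j)\big)<\tfrac12\log\tfrac{2\pi}e\sum_j c_jk_j\Big(\frac1{k_j}-\frac1n\Big)=\tfrac12\log\tfrac{2\pi}e. \qedhere
\]
\end{proof}

\section{The sharp bound for hyperplane slices}\label{sec:main}

For a unit vector $u$, let $S_{\max}(u)$ be the volume of the largest slice of $K$ parallel to $u^\perp$. For such slices, Theorem \ref{thm:general} gives the constant $e^{n-1}$. We now close the remaining gap in high dimensions.

\begin{theorem}\label{thm:main}
There are absolute constants $n_0$ and $C_0$ such that the following holds for every $n\ge n_0$ and every convex body $K\subseteq\real^n$.
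\begin{enumerate}
\item[(a)] For all unit vectors $u_1,\dots,u_m$ and weights $c_j>0$ with finite Brascamp--Lieb constant $M_g$,
\begin{equation}\label{eq:main}
\prod_{j=1}^m S_{\max}(u_j)^{c_j}\le\gamma_n\,e^{M_g}\,V_n(K)^{n-1}.
\end{equation}
Equality holds for a regular simplex and its facet normals, with $c_j=n/(n+1)$.
\item[(b)] If the left side of \eqref{eq:main} is at least $e^{-\beta}$ times the right side, then some simplex $T$ satisfies $V_n(K\triangle T)\le C_0\beta\,V_n(K)$. In particular, equality forces $K$ to be a simplex.
\item[(c)] Some linear image of $K$ of the same volume has all its hyperplane slices of volume at most that of a facet of the regular simplex of volume $V_n(K)$.
\end{enumerate}
\end{theorem}

The proof applies the Brascamp--Lieb inequality to the cone over $K$, as in Ball's theorem on volume ratios \cite{Ball}. Ball's hyperplanes support the body and their normals are centered. Ours need have neither property, and this introduces an error term. We first show that the error is small for bodies that are nearly extremal. We then show that it is at most $O(1/n)$ times the slack in the inequality on the cone, so that it can be absorbed.

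\subsection{Choosing a position}

Let $X$ be uniform on $K$, translated so that $\E X=0$. For $u\in\real^n$, define
\[
N(u)=\min_{t\in\real}\Big(\sqrt{\E(u\cdot X+t)_+}+\sqrt{\E(u\cdot X+t)_-}\Big)^2 .
\]
This is a variant of the support function of the centroid body; centroid bodies were used for central slices in \cite{LiHua}. The function $N$ is continuous, even, positively homogeneous, and positive away from the origin. It controls maximal slices through a comparison with cones, of the kind used by Fradelizi \cite{Fra}.

\begin{lemma}\label{lem:N}
For $n\ge2$ and $u\ne0$, we have $\sup p_{u\cdot X}\le\frac n{(n+1)N(u)}$.
\end{lemma}

\begin{proof}
Choose $t$ so that the density $f$ of $W=u\cdot X+t$ attains its maximum $g$ at $0$. Let $a=\PP(W>0)$. If $a>0$, the function $f_*(w)=g(1-\frac{gw}{na})_+^{n-1}$ has the same value at $0$ and the same integral over $[0,\infty)$ as $f$. Since $f^{1/(n-1)}$ is concave on its support, $f-f_*$ is first nonnegative and then nonpositive on $[0,\infty)$. Therefore
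\[
\E W_+\le\int_0^\infty wf_*(w)\,dw=\frac{na^2}{(n+1)g}.
\]
The resulting bound is trivial for $a=0$. Likewise $\E W_-\le\frac{n(1-a)^2}{(n+1)g}$. Adding the square roots proves the lemma.
\end{proof}

\begin{definition}
The body $K$ is \emph{normalized} if $\E X=0$ and the unit ball is the ellipsoid of least volume containing $\{N\le1\}$.
\end{definition}

Replacing $K$ by $AK$ replaces $N(u)$ by $N(A^Tu)$, so every convex body has a normalized affine image. Until Section \ref{sec:proof}, we assume that $K$ is normalized. Thus
\begin{equation}\label{eq:lower}
|u|\le N(u)\le2\dev(u\cdot X)\qquad\text{for all }u\in\real^n .
\end{equation}
John's theorem provides unit vectors $u_j$ and weights $c_j>0$ with $N(u_j)=1$ and $\sum_j c_ju_ju_j^T=\Id$. From now on, $u_j$ and $c_j$ refer to these. Put $d=n+1$ and
\[
\eta=\log\frac{(d/n)^n\gamma_n}{V_n(K)}=\log\frac{n^{n/2}d^{d/2}}{n!\,V_n(K)}.
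\]
Our task is to prove that $\eta\ge0$.

Let $t_j$ attain the minimum in $N(u_j)$, and set
\[
W_j=u_j\cdot X+t_j,\qquad a_j=\sqrt{\E(W_j)_+},\qquad b_j=\sqrt{\E(W_j)_-}.
\]
Then $a_j+b_j=1$ and $t_j=a_j^2-b_j^2=1-2b_j$. Changing the sign of $(u_j,t_j)$ if necessary, we assume $b_j\le1/2$. Define
\[
\phi_j(w)=\frac{w_+}{a_j}+\frac{w_-}{b_j}=\frac w{a_j}+\frac{w_-}{a_jb_j}.
\]
When $b_j=0$, we read $w_-/b_j$ as $0$ for $w\ge0$ and as $+\infty$ for $w<0$. In all cases $\nu_j=e^{-\phi_j}$ is a probability density, and $\E\phi_j(W_j)=1$. By Lemma \ref{lem:N}, the density of $W_j$ is at most $1$. Together with Markov's inequality for $\PP(W_j<-b_j)$, this gives
\begin{equation}\label{eq:tail}
\PP(W_j<x)\le2b_j+x\qquad(x\ge0).
\end{equation}

Finally, let
\[
\delta=\sum_j c_jb_j,\qquad z=\sum_j c_jt_ju_j,\qquad \tau=\sum_j c_jt_j^2-|z|^2 .
\]
Equivalently, $\tau=\min_x\sum_j c_j(u_j\cdot x+t_j)^2$, so $\tau$ measures how far the hyperplanes $\{u_j\cdot x+t_j=0\}$ are from having a common point. Since $1-t_j^2=4a_jb_j$, we have
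\begin{equation}\label{eq:tau}
0\le n-\tau\le4\delta+|z|^2 .
\end{equation}

\begin{lemma}[Proof in Appendix \ref{app:coarse}]\label{lem:coarse}
If $\eta\le1$ and $n\ge16$, then $\delta+|z|^2\lesssim n/\sqrt{\log n}$.
\end{lemma}

\subsection{Entropy on the cone over $K$}

In this subsection and the next, assume that $\eta\le1$ and that $n$ is large. By Lemma \ref{lem:coarse}, we then have $\tau\ge n/2$ and $(1+|z|)^2\le\tau$. Let $\tilde u_j=(u_j,t_j)\in\real^d$ and $p_j=c_jd/n$, and define
\[
Q=\sum_j p_j\tilde u_j\tilde u_j^T=\frac dn\begin{pmatrix}\Id&z\\ z^T&\tau+|z|^2\end{pmatrix},\qquad\text{so that}\quad\det Q=(d/n)^d\,\tau .
\]
Put $v_j=Q^{-1/2}\tilde u_j$, $\ell_j=|v_j|$, $\theta_j=v_j/\ell_j$ and $q_j=p_j\ell_j^2$. Then $\{\theta_j,q_j\}$ satisfies John's condition in $\real^d$, and $\sum_j q_j=\sum_j p_j=d$. Inverting $Q$ gives
\[
\ell_j^2=\frac nd\Big(1+\frac{(t_j-z\cdot u_j)^2}\tau\Big)\in\Big[\frac nd,2\Big].
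\]
In particular, $q_j\ge c_j$.

Let $R$ be independent of $X$ with density $r^ne^{-r}/n!$ on $(0,\infty)$, and let $Y=\frac Rd\,Q^{1/2}(X,1)$. Then $R$ is a linear function of $Y$. By a change of variables, $Y$ is supported on a convex cone, where its density is $e^{\epsilon-R}$ with
\begin{equation}\label{eq:eps}
\epsilon=\log\frac{d^d}{n!\,V_n(K)\sqrt{\det Q}}=\eta+\frac12\log\frac n\tau .
\end{equation}
Thus $Y$ is log-concave and $h(Y)=d-\epsilon$.

Since $v_j\cdot Y=RW_j/d$ and $\E R=d$, we have $\E\phi_j(v_j\cdot Y)=1$. Writing $D_j=D(v_j\cdot Y\|\nu_j)$, it follows that $h(\theta_j\cdot Y)=1-D_j-\log\ell_j$. Hence
\begin{equation}\label{eq:split}
\epsilon=\cD(Y)+\sum_j q_jD_j+\frac12\sum_j q_j\log\frac{q_j}{p_j},
\end{equation}
where the deficit is taken with respect to $\{\theta_j,q_j\}$. All three terms are nonnegative, so $\epsilon\ge0$. Since relative entropy dominates squared Hellinger distance, we also get
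\begin{equation}\label{eq:ell}
\sum_j p_j(\ell_j-1)^2=\sum_j(\sqrt{q_j}-\sqrt{p_j})^2\le2\epsilon .
\end{equation}

The error term mentioned above is $\frac12\log(n/\tau)$ in \eqref{eq:eps}. To control it, we first show that when $\epsilon$ is small, the vectors $\theta_j$ are on average nearly parallel or nearly orthogonal. This is a quantitative form, for our marginals, of the equality conditions in \cite{CLL,CarCor}.

\begin{lemma}[Proof in Appendix \ref{app:rigid}]\label{lem:rigid}
Let $\rho_{ij}=\theta_i\cdot\theta_j$ and $\kappa=\sum_{i,j}q_iq_j\rho_{ij}^2(1-\rho_{ij}^2)$. Then $\kappa\lesssim\epsilon$.
\end{lemma}

\subsection{Bounding the error via a random basis}

Suppose that $v_J=(v_i)_{i\in J}$ is a basis of $\real^d$. In the coordinates $w_i=v_i\cdot Y$, write $R=\sum_{i\in J}\lambda_iw_i$. The vector $w$ has density $\mu_J(w)=e^{D_J-\lambda\cdot w}$ on a cone, where
\[
D_J=\epsilon-\log|\det v_J| .
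\]
Let $\nu_J$ be the product of the densities $\nu_i$, $i\in J$. Since $\E R=d=\sum_{i\in J}\E\phi_i(w_i)$, we have $D_J=D(\mu_J\|\nu_J)\ge0$. The logarithm of $\mu_J$ is affine on its support, whereas $\log\nu_i$ has a corner inside its support whenever $b_i>0$. The next lemma quantifies this mismatch.

\begin{lemma}[Proof in Appendix \ref{app:product}]\label{lem:product}
For every such $J$,
\[
\min\Big(1,\sum_{i\in J}\big(b_i+(\lambda_i-1)^2\big)\Big)\lesssim\min(1,D_J).
\]
\end{lemma}

We apply it to a basis drawn from the Cauchy--Binet expansion of John's condition. This expansion was used for related purposes in \cite{PelSza,Bar}.

\begin{lemma}\label{lem:fine}
There is an absolute constant $\epsilon_0\in(0,1)$ such that, if $\epsilon\le\epsilon_0$, then $n-\tau\lesssim\epsilon$ and some simplex $T$ satisfies $V_n(K\triangle T)\lesssim\epsilon V_n(K)$.
\end{lemma}

\begin{proof}
Draw a set $J$ of $d$ indices with probability $(\det\theta_J)^2\prod_{i\in J}q_i$. This is the determinantal measure of the projection matrix $(\sqrt{q_iq_j}\rho_{ij})$; see \cite{Lyo}. Therefore
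\begin{equation}\label{eq:det}
\PP(i\in J)=q_i,\qquad\PP(i,j\in J)=q_iq_j(1-\rho_{ij}^2)\quad(i\ne j).
\end{equation}

\emph{Step 1: $D_J$ is small.} Let $\Gamma$ be the Gram matrix of $\theta_J$. By \eqref{eq:det}, $\E\|\Gamma-\Id\|^2=\kappa$. Moreover,
\[
|\det\theta_J|\ge1-4\|\Gamma-\Id\|^2 .
\]
This is trivial if $\|\Gamma-\Id\|\ge1/2$. Otherwise it follows by applying $\log(1+x)\ge x-x^2$ to the eigenvalues of the traceless matrix $\Gamma-\Id$. Next, the Cauchy--Binet formula and the AM--GM inequality give
\[
\E\prod_{i\in J}\ell_i^{-2}=\det\Big(\sum_j p_j\theta_j\theta_j^T\Big)\le1,
\]
because this matrix has trace $d$. By Cauchy--Schwarz, $\E(\det v_J)^2\ge(\E|\det\theta_J|)^2\ge1-8\kappa$. Thus $\E(1-e^{-2D_J})\le2\epsilon+8\kappa$, and Lemma \ref{lem:rigid} yields
\begin{equation}\label{eq:DJ}
\E\min(1,D_J)\lesssim\epsilon .
\end{equation}

\emph{Step 2: $\delta\lesssim\epsilon$.} Let $B=\sum_{i\in J}b_i$ and $\delta'=\E B=\sum_j q_jb_j\ge\delta$. We may assume $\delta'>0$. By \eqref{eq:det}, $\E B^2\le\delta'+\delta'^2$, so
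\[
\E\min(1,B)\ge\E\frac B{1+B}\ge\frac{(\E B)^2}{\E[B(1+B)]}\ge\frac{\delta'}{2+\delta'} .
\]
The left side is $\lesssim\epsilon$ by Lemma \ref{lem:product} and \eqref{eq:DJ}. For small $\epsilon_0$, this gives $\delta\le\delta'\lesssim\epsilon$.

\emph{Step 3: $|z|^2\lesssim\epsilon$.} Let $U=d-\sum_j q_j\phi_j(W_j)$, which has mean zero. Inequality \eqref{eq:BLf} in $\real^d$ gives
\[
e^{-\epsilon}\,\E e^{RU/d}\le\int_{\real^d}e^{-\sum_j q_j\phi_j(v_j\cdot y)}\,dy\le\prod_j\ell_j^{-q_j}\le1,
\]
where the last step is the nonnegativity of the last term in \eqref{eq:split}. Jensen's inequality in $R$ gives $\E e^U\le e^\epsilon$. Since $e^x\ge1+x+x_+^2/2$, we obtain $\dev(U)=2\E U_+\lesssim\sqrt\epsilon$.

The variable $\sum_j q_j(\phi_j(W_j)-W_j)$ is nonnegative and has mean $2\delta'$. Hence, by \eqref{eq:lower}, the vector $z'=\sum_j q_ju_j$ satisfies
\[
|z'|\le2\dev\Big(\sum_j q_jW_j\Big)\lesssim\sqrt\epsilon+\delta'\lesssim\sqrt\epsilon .
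\]
By \eqref{eq:frame} and \eqref{eq:ell},
\[
\Big|\frac ndz'-z\Big|^2\le\sum_j c_j(\ell_j^2-t_j)^2\lesssim\epsilon+\delta .
\]
Thus $|z|^2\lesssim\epsilon$, and \eqref{eq:tau} gives $n-\tau\lesssim\epsilon$.

\emph{Step 4: the simplex.} For small $\epsilon_0$, inequality \eqref{eq:DJ} and Lemma \ref{lem:product} provide a basis $J$ with
\[
D_J+\sum_{i\in J}\big(b_i+(\lambda_i-1)^2\big)\lesssim\epsilon\qquad\text{and}\qquad|\lambda_i-1|\le\tfrac12 .
\]
By the definition of $\lambda$, we have $\sum_{i\in J}\lambda_i(u_i\cdot x+t_i)=d$ for all $x$. Therefore
\[
T=\{x:u_i\cdot x+t_i\ge0\text{ for all }i\in J\}
\]
is a simplex. In the coordinates $w$, the cone over $T$ is the positive orthant, and the cone over $K$ is the support of $\mu_J$. Integrating $e^{D_J-\lambda\cdot w}$ over these two cones gives
\[
V_n(T)/V_n(K)=e^{D_J}\prod_{i\in J}\lambda_i^{-1}.
\]
Since $\sum_i\lambda_i\ge\sum_i\lambda_it_i=d$, we have $\sum_i\log\lambda_i\ge-\sum_i(\lambda_i-1)^2$. Hence $V_n(T)-V_n(K)\lesssim\epsilon V_n(K)$. By \eqref{eq:tail}, $V_n(K\setminus T)\le2\sum_{i\in J}b_i\,V_n(K)\lesssim\epsilon V_n(K)$. It remains to note that $V_n(K\triangle T)=V_n(T)-V_n(K)+2V_n(K\setminus T)$.
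\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proof}

We claim that, for $n$ large, every normalized body has $\eta\ge0$ and admits a simplex $T$ with $V_n(K\triangle T)\lesssim\eta V_n(K)$. If $\eta>\epsilon_0/2$, any simplex inside $K$ will do. Otherwise, Lemma \ref{lem:coarse}, \eqref{eq:tau} and \eqref{eq:eps} give $\epsilon\le\epsilon_0$ for large $n$. Then Lemma \ref{lem:fine} gives
\[
\epsilon-\eta=\frac12\log\frac n\tau\le\frac{n-\tau}{2\tau}\lesssim\frac\epsilon n .
\]
For large $n$, it follows that $\eta\ge\epsilon/2\ge0$. The simplex from Lemma \ref{lem:fine} proves the claim.

Now let $K$ be any convex body, translated to have centroid $0$. Choose $A$ so that $AK$ is normalized, and let $\eta$ be the value for $AK$. Denote the data in part (a) by $\{u_j',c_j'\}$. If $X$ is uniform on $K$, then $u\cdot X=(A^{-T}u)\cdot AX$. Lemma \ref{lem:N} and \eqref{eq:lower} therefore give
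\[
\frac{S_{\max}(u_j')}{V_n(K)}\le\frac n{d\,|A^{-T}u_j'|}.
\]
Testing the definition of $M_g$ on the Gaussian vector $A^{-1}G$ gives $\prod_j|A^{-T}u_j'|^{-c_j'}\le e^{M_g}|\det A|$. Since $\sum_j c_j'=n$, we conclude that
\[
\prod_j S_{\max}(u_j')^{c_j'}\le(n/d)^ne^{M_g}\,V_n(AK)\,V_n(K)^{n-1}=e^{-\eta}\gamma_ne^{M_g}\,V_n(K)^{n-1}.
\]
This proves \eqref{eq:main}. A regular simplex of volume $V$ has facets of volume $(\gamma_nV^{n-1})^{1/n}$, and its facet normals with weights $n/d$ satisfy John's condition. So equality holds in that case.

Under the hypothesis of (b), the last display gives $\eta\le\beta$. Part (b) then follows from the claim, because volume ratios are affine invariant. Finally, every hyperplane slice of $AK$ has volume $S\le\frac ndV_n(AK)$, so $S^n\le\gamma_nV_n(AK)^{n-1}$. This inequality is invariant under dilations, which proves (c). \qed

\section{Conclusion}\label{sec:end}

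We determined the best constant in the inequality of Hao and Jog up to a factor $\sqrt{2\pi/e}$ in general, and exactly for hyperplane slices in high dimensions. The exact result rests on a comparison between the exponential law on a convex cone and products of two-sided exponential laws.

Two questions are left open. We expect Theorem \ref{thm:main} to hold for every $n\ge2$, but our proof needs $n$ large both to make $\epsilon$ small and to absorb the error term. One may also ask whether the regular simplex and its $k$-faces give the optimal constant for $k$-dimensional slices when $2\le k\le n-2$. By the proof of Theorem \ref{thm:general}, they can miss it by a factor of at most $\sqrt{2\pi/e}$.

\appendix

\section{Proof of Lemma \ref{lem:coarse}}\label{app:coarse}

By \eqref{eq:stirling} and $(d/n)^n\ge2$, the hypothesis $\eta\le1$ gives $V_n(K)\ge e^{n-2}$. Since $h(W_j)\le\E\phi_j(W_j)=1$, it follows that $\cD(X)\le2$. Let $\Phi=\sum_j c_j\phi_j(W_j)$, which has mean $n$.

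The idea is to dilate a smoothed copy of $X$ by a small random factor. If $\delta$ is large, this factor can be estimated accurately from the result. The bound on the deficit shows that it cannot.

\paragraph{Step 1: concentration.} Suppose that $|F_j|\le2(1+\phi_j)$ on $\{\phi_j<\infty\}$. Put $F=\sum_j c_jF_j(W_j)$ and $\sigma^2=\sum_j c_j\int F_j^2e^{-\phi_j/2}$, with integrals taken over $\{\phi_j<\infty\}$. We claim that
\begin{equation}\label{eq:conc}
\dev(\Phi)\lesssim1,\qquad\dev(F)\lesssim1+\sigma .
\end{equation}
For $|\lambda|\le1/4$, the bound $e^x\le1+x+\frac12x^2e^{|x|}$ gives
\[
\log\int e^{\lambda F_j}\nu_j\le\lambda\int F_j\nu_j+\lambda^2\int F_j^2e^{-\phi_j/2}.
\]
Let $\bar F=\sum_j c_j\int F_j\nu_j$. By \eqref{eq:BLf},
\[
\E\exp\big(\lambda(F-\bar F)+n-\Phi\big)\le\frac{e^{n+\lambda^2\sigma^2}}{V_n(K)}\le e^{2+\lambda^2\sigma^2}.
\]
Taking $\lambda=0$ gives $\dev(\Phi)=2\E(n-\Phi)_+\lesssim1$. Taking $\lambda=\pm1/(4+\sigma)$ then gives $\E|F-\bar F|\lesssim1+\sigma$. This proves \eqref{eq:conc}.

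For $F_j(w)=w_-/(a_jb_j)$ we have $\int F_j^2e^{-\phi_j/2}\lesssim b_j$ and $\Phi-F=\sum_j c_jW_j/a_j$. By \eqref{eq:lower} and \eqref{eq:conc}, $|\sum_j c_ju_j/a_j|\lesssim1+\sqrt\delta$. Since $|1/a_j-t_j|\le4b_j$, inequality \eqref{eq:frame} yields $|z|^2\lesssim1+\delta$. It remains to bound $\delta$.

\paragraph{Step 2: smoothing at a good scale.} Let $L=\lfloor\frac14\log_2n\rfloor$. For each $b\ge0$, the sum of $\min(b/s,s/b)$ over $s\in\{2^{-L-1},\dots,2^{-2L}\}$ is at most $4$. Hence one of these $L$ scales satisfies
\begin{equation}\label{eq:scale}
\sum_j c_j\min(b_j,s^2/b_j)\le4ns/L .
\end{equation}
Fix this $s$. Since $n^{-1/2}\le s\le1/L$, we also have $1+ns^2\le2ns/L$.

Let $\psi_j=\phi_j$ if $b_j>s$, and let $\psi_j(w)=w/a_j$ otherwise. Define the finite convex function $\Psi(x)=\sum_j c_j\psi_j(u_j\cdot x+t_j)$, and put $Z=X+sG$. Then $\E[\Psi(Z)\mid X]=\Phi+\sum_j c_jF_j(W_j)$, where
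\[
F_j(w)=\begin{cases}-w_-/(a_jb_j)&\text{if }b_j\le s,\\ \E(sG_1-|w|)_+/(a_jb_j)&\text{if }b_j>s.\end{cases}
\]
In the second case, $0\le F_j(w)\le2(s/b_j)e^{-w^2/2s^2}$. In both cases, therefore, $|F_j|\le2(1+\phi_j)$ and $\int F_j^2e^{-\phi_j/2}\lesssim\min(b_j,s^2/b_j)$. By \eqref{eq:conc} and \eqref{eq:scale},
\[
\dev\big(\E[\Psi(Z)\mid X]\big)\lesssim\sqrt{ns/L}.
\]
If $b_j>s$, then \eqref{eq:tail} gives $\PP(W_j+sG_1<0)\le3b_j$. The Gaussian Poincar\'e inequality and \eqref{eq:frame} now yield
\[
\E\Var(\Psi(Z)\mid X)\le s^2\sum_j c_j\E\,\psi_j'(W_j+sG_1)^2\le4ns^2+3\sum_{b_j>s}c_j\frac{s^2}{b_j}\lesssim\frac{ns}L .
\]
Consequently $\dev(\Psi(Z))\le\omega$, where $\omega$ is an absolute constant times $\sqrt{ns/L}$. By Jensen's inequality and $t_j\ge0$,
\[
\E\Psi(Z)-\Psi(0)\ge\E\Psi(X)-\Psi(0)=\sum_{b_j>s}c_j\frac{b_j}{a_j}\ge\delta-ns .
\]

\paragraph{Step 3: estimating a dilation.} We may assume $\delta>2ns+4\omega$, since otherwise $\delta\lesssim n/\sqrt L$. Let $\Omega=\{x:|\Psi(x)-\E\Psi(Z)|\le2\omega\}$. Then $\PP(Z\in\Omega)\ge1/2$, and $\Psi-\Psi(0)\ge\delta/2$ on $\Omega$. If $x$ and $e^yx$ both lie in $\Omega$ with $y>0$, convexity gives
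\[
4\omega\ge\Psi(e^yx)-\Psi(x)\ge(e^y-1)\big(\Psi(x)-\Psi(0)\big)\ge y\delta/2 .
\]
Let $\xi$ be an independent centered Gaussian variable of variance $s/n$, and put $Z'=e^\xi Z$. Given $Z'$ and the event $Z\in\Omega$, the variable $\xi$ is confined to an interval of length $8\omega/\delta$. The indicator of this event is independent of $\xi$ and has entropy at most $\log2$. Since $h(\xi)\ge\log\sqrt{s/n}$, we obtain
\begin{equation}\label{eq:decode}
I(\xi;Z')\ge I(\xi;Z'\mid\mathbf 1_{Z\in\Omega})-\log2\ge\frac12\log\frac{\delta\sqrt{s/n}}{8\omega}-\log2 .
\end{equation}

\paragraph{Step 4: the information is bounded.} We have $h(Z')=h(Z)+I(\xi;Z')$, and the same identity holds for each marginal. Since $\cD(Z')\ge0$ and $\cD(Z)\le\cD(X)\le2$, it follows that
\begin{equation}\label{eq:info}
I(\xi;Z')\le2+\sum_j c_jI(\xi;u_j\cdot Z').
\end{equation}
Let $f$ be the density of $U=u_j\cdot Z$. Given $\xi$, the density of $e^\xi U$ is $e^{-\xi}f(e^{-\xi}x)$. Apply the Gaussian logarithmic Sobolev inequality to the conditional law of $\xi$ given $e^\xi U$, as in \cite{ALPC}, and average. This gives
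\[
I(\xi;e^\xi U)\le\frac s{2n}\,\E\Big(1+U\frac{f'(U)}{f(U)}\Big)^2\le\frac sn\Big(1+\int x^2\frac{f'(x)^2}{f(x)}\,dx\Big).
\]

To bound the integral, let $f_0\le1$ be the density of $u_j\cdot X$. Then $sf'(x)/f(x)$ is the mean of the probability measure with density $y\mapsto f_0(x+sy)/f(x)$ relative to the standard Gaussian law. This density is at most $1/f(x)$. By Jensen's inequality, $\lambda sf'(x)/f(x)\le\log(1/f(x))+\lambda^2/2$ for every real $\lambda$, and so
\[
|f'|/f\le s^{-1}\sqrt{2\log(1/f)} .
\]
The density $f$ is centered and log-concave, with $f\le1$ and $\E|U|\le3$. Its variance therefore lies between two positive absolute constants. The standard exponential decay of log-concave densities then gives $|x|\lesssim\log(e/f(x))$. Since $f$ is unimodal,
\[
\int x^2\frac{f'^2}f\lesssim\frac1s\int|f'|\log^{5/2}(e/f)\le\frac2s\int_0^1\log^{5/2}(e/y)\,dy\lesssim\frac1s .
\]
Thus $I(\xi;u_j\cdot Z')\lesssim1/n$, and \eqref{eq:info} gives $I(\xi;Z')\lesssim1$. By \eqref{eq:decode}, $\delta\lesssim\omega\sqrt{n/s}\lesssim n/\sqrt L$. \qed

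\section{Proof of Lemma \ref{lem:rigid}}\label{app:rigid}

Let $Y_t=Y+\sqrt t\,G$ and $\Delta(t)=\cD(Y_t)$. Let $f$ and $f_j$ be the densities of $Y_t$ and $\theta_j\cdot Y_t$, and put
\[
H=-\nabla^2\log f(Y_t),\qquad H_j=-(\log f_j)''(\theta_j\cdot Y_t).
\]
For $t>0$ these densities are smooth, positive and log-concave, with $0\preceq H\preceq\Id/t$ and $0\le H_j\le1/t$. The identity $\frac{d^2}{dt^2}h(Y_t)=-\frac12\E\|H\|^2$ (see \cite{Vil}), applied also to the marginals, gives
\[
2\Delta''(t)=\E\|H\|^2-\sum_j q_j\E H_j^2 .
\]

Write $\partial_j$ for the derivative along $\theta_j$. The conditional expectations of $\partial_jf/f$ and $\partial_j^2f/f$ given $\theta_j\cdot Y_t$ are $f_j'/f_j$ and $f_j''/f_j$. Since $\theta_j^TH\theta_j=(\partial_jf/f)^2-\partial_j^2f/f$, Jensen's inequality gives $\E[\theta_j^TH\theta_j\mid\theta_j\cdot Y_t]\ge H_j$. Let $\zeta_j=H\theta_j-H_j\theta_j$. Using $H_j\ge0$ and $\sum_j q_j|H\theta_j|^2=\|H\|^2$, we obtain
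\[
\sum_j q_j\E|\zeta_j|^2\le2\Delta''(t).
\]
Thus $\Delta$ is convex. It is also nonincreasing, and takes values in $[0,\epsilon]$ by \eqref{eq:split}. Therefore $\int_1^2\Delta''\le-\Delta'(1)\le\epsilon$, and we may fix $t\in[1,2]$ with $\Delta''(t)\le\epsilon$.

Since $H$ is symmetric, $\rho_{ij}(H_i-H_j)=\theta_i\cdot\zeta_j-\theta_j\cdot\zeta_i$. John's condition then gives
\[
\sum_{i,j}q_iq_j\rho_{ij}^2\,\E(H_i-H_j)^2\le4\sum_j q_j\E|\zeta_j|^2\le8\epsilon .
\]
Given $Y$, the variables $H_i$ and $H_j$ are functions of $\theta_i\cdot G$ and $\theta_j\cdot G$. By Gebelein's theorem, the maximal correlation of this Gaussian pair is $|\rho_{ij}|$. Hence
\[
\E(H_i-H_j)^2\ge(1-\rho_{ij}^2)\,\E\Var(H_i\mid Y).
\]

We claim that there is an absolute constant $\alpha>0$ such that $D_i\le\alpha$ implies $\E\Var(H_i\mid Y)\ge\alpha$. Both quantities depend only on $t$, $b_i$, $\ell_i$ and the one-dimensional law of $\theta_i\cdot Y$. If the claim fails, there is a sequence of examples along which both tend to zero. We may assume that $t\in[1,2]$, $b_i\in[0,\frac12]$ and $\ell_i^2\in[\frac12,2]$ converge along it. By Pinsker's inequality, the laws of $\theta_i\cdot Y$ converge weakly to a one- or two-sided exponential law $\pi$.

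The densities $f_i$ then converge locally uniformly, with all derivatives, to the convolution $g$ of $\pi$ with a Gaussian density. Since $0\le-(\log f_i)''\le1$, we may pass to the limit and obtain
\[
\int\Var\big((\log g)''(y+\sqrt t\,G_1)\big)\,\pi(dy)=0 .
\]
So $(\log g)''$ is constant, and $g$ is Gaussian. This contradicts the exponential right tail of $\pi$ and proves the claim.

The indices $i$ with $D_i\le\alpha$ thus contribute at most $8\epsilon/\alpha$ to $\kappa$. Since $\sum_j q_j\rho_{ij}^2=1$, the other indices contribute at most $\sum_{D_i>\alpha}q_i$, which is at most $\epsilon/\alpha$ by \eqref{eq:split}. \qed

\section{Proof of Lemma \ref{lem:product}}\label{app:product}

Let $U(w)=D_J+\sum_{j\in J}(\phi_j(w_j)-\lambda_jw_j)$. At $\nu_J$-almost every point, the ratio $\mu_J/\nu_J$ equals either $e^U$ or $0$. We have
\[
1-\cos x\le2\min(1,x^2/4)\le6(1-e^{x/2})^2\qquad(x\in\real).
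\]
So in either case $1-\cos U\le6(1-\sqrt{\mu_J/\nu_J})^2$. Under $\nu_J$ the coordinates are independent, and integrating gives
\begin{equation}\label{eq:char}
1-\prod_{j\in J}|\chi_j|\le6\int(\sqrt{\mu_J}-\sqrt{\nu_J})^2\le6D_J ,
\end{equation}
where, with $\mathrm i=\sqrt{-1}$,
\[
\chi_j=\int e^{\mathrm i(\phi_j(w)-\lambda_jw)}\nu_j(w)\,dw=\frac{a_j}{1-\mathrm i(1-\lambda_ja_j)}+\frac{b_j}{1-\mathrm i(1+\lambda_jb_j)} .
\]
By the triangle inequality,
\[
1-|\chi_j|\gtrsim a_j\min\big(1,(1-\lambda_ja_j)^2\big)+b_j\min\big(1,(1+\lambda_jb_j)^2\big).
\]
The right side is at least $b_j$: its first term equals $a_j\ge b_j$ if $\lambda_j\le0$, and its second term equals $b_j$ if $\lambda_j\ge0$. Moreover, $|1-\lambda_j|\le2|1-\lambda_ja_j|+2b_j$. Therefore
\[
1-|\chi_j|\gtrsim\min\big(1,b_j+(\lambda_j-1)^2\big).
\]
Finally,
\[
1-\prod_j|\chi_j|\ge1-\exp\Big(-\sum_j(1-|\chi_j|)\Big)\gtrsim\min\Big(1,\sum_j(1-|\chi_j|)\Big).
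\]
The lemma now follows from \eqref{eq:char}. \qed

\end{document}
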